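# The scheduling problem of Hurdle (1973) with random cycle times: A worst-case result for single-peaked demand and two sharp extensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hurdle (1973) and Fan (2020) optimized the dispatches and the fleet size of a shuttle line on which every round trip takes the same time $T$. This paper asks how far their optimum can move when cycle times are independent copies of a random variable $S$ with mean $T$. We stay within their continuum, large-fleet model. If demand has a single peak, we prove that the fixed cycle is the worst case: for every fleet size and every distribution of $S$, the least total queueing time is at most its fixed-cycle value. The fixed-cycle fleet size therefore minimizes the worst-case sum of fleet and queueing costs. Two extensions bound the optimal value of this sum. Under single-peaked demand, randomness saves at most a fraction $1-\tau/T$ if no cycle is shorter than $\tau$, and at most one half if the mean residual cycle time never exceeds $T$. Both limits are sharp. Under arbitrary demand, the ratio of the random-cycle to the fixed-cycle optimum lies between $1/U(T)$ and $\mathbb E\lceil S/T\rceil$, where $U$ is the renewal function of $S$. These two bounds are sharp for every distribution.

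## 1. Introduction

The fleet that a transit line needs depends on how soon its vehicles come back. Analytical scheduling models usually take this cycle time as a constant, although traffic, driver breaks and battery charging make it vary from trip to trip. It is natural to expect that a design based on the mean is optimistic. We show that, for the queues caused by a single demand peak in the continuum model, such a design is always conservative.

### 1.1. Literature review

Two groups of studies bear on the question. The first treats time-varying demand by continuum approximation. Newell (1971) derived the square-root dispatching rule, and Salzborn (1972) added vehicle circulation. Hurdle (1973) allowed queues and traded them against the cost of the fleet. Fan (2020) revisited that problem by calculus of variations, gave a condition for the optimal fleet size, and named random cycle times among the issues left untreated. Related shuttle models either omit fleet sizing (Chen et al., 2020) or keep the return time fixed (Daudet and Meunier, 2017). Random running times are central to the literature on holding, from Osuna and Newell (1972) to Zhen et al. (2026), but its concern is the regularity of service.

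The second group belongs to queueing theory, with seats as servers and cycles as service times. In the stationary single-server queue, constant service times minimize the mean wait (Rogozin, 1966). Regularity is known not to help in every system; see Wolff (1977) and, for the age of information, Talak and Modiano (2019).

The closest earlier results concern time-varying systems in which nobody waits. Eick et al. (1993) analyzed the mean load of an infinite-server system, and Palomo et al. (2020) studied its maximum under peaked arrivals. Their load formula readily implies that, under a single peak, constant service times give the highest maximum load. Davis et al. (1995) observed numerically that less variable service times can raise the peak blocking probability of a loss system.

When customers do wait, the appropriate model is the many-server fluid queue (Whitt, 2006; Reed, 2009; Liu and Whitt, 2012), and our recursion (3) is a form of it. We know of no earlier result identifying the service-time distribution that maximizes delay in this model under a general single-peaked arrival rate. Table 1 summarizes the comparison.

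**Table 1. Closest studies with time-varying demand.**

| Works | Cycle or service time | Queues | Main finding |
|---|---|---|---|
| Hurdle (1973); Fan (2020) | Fixed | Yes | Dispatching rates and fleet size |
| Eick et al. (1993); Palomo et al. (2020) | Random | No | Formulas for the load and its peak |
| Davis et al. (1995) | Random | No | Sensitivity of blocking to the distribution |
| Liu and Whitt (2012) | Random | Yes | Fluid performance for a given distribution |
| **This paper** | Random | Yes | Worst distribution under a single peak; sharp cost bounds |

### 1.2. The importance and difficulty of the question

i. Operators often know the mean cycle time better than its distribution. A guarantee that uses only the mean can be applied directly.

ii. Once a queue forms, a late return delays the next dispatch and hence the next return. The effect runs through arbitrarily many cycles, and the load formula no longer describes the system.

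iii. The two systems cannot be compared moment by moment. With random cycles the queue may last longer, and a second demand peak can reverse the comparison (Section 3.5).

### 1.3. Contributions of this paper

All results concern the continuum model of a shuttle line with independent, identically distributed cycle times.

i. Under single-peaked demand, the fixed cycle maximizes the queueing time accumulated up to every moment, among all distributions with the same mean (Proposition 2). The fixed-cycle optimum of fleet and queueing costs is thus exactly the best guarantee available from the mean alone.

ii. Under the same demand, we give a lower bound on this cost, which is sharp for two natural classes of distributions (Proposition 3).

iii. Under arbitrary demand, we find the infimum and supremum of the cost ratio for each distribution (Proposition 4). Two peaks are enough to bring the ratio arbitrarily close to 2.

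Section 2 restates the problem. Section 3 proves the worst-case result, Section 4 gives the extensions, and Section 5 concludes.

## 2. Hurdle's scheduling problem with random cycle times

Patrons arrive at the dispatch terminal at a bounded rate $f(t)\ge0$, which vanishes outside $[0,E]$. Seats are dispatched at rate $g(t)$. The cumulative curves $F$ and $G$ vanish for $t\le0$, and $F(E)>0$. The fleet has $M>0$ seats, each costing $\gamma>0$. Dispatching a seat costs $\lambda>0$, and a bus has $c$ seats.

The cycle time $S\ge0$ has mean $T\in(0,\infty)$. In the continuum model, a fraction $\mathbb P(S>s)$ of the seats dispatched $s$ time units ago is still away. The problem is

$$\text{minimize}_{g,M}\quad \mathcal J=\gamma M+\int_0^\infty[\lambda g(t)+Q(t)]\,dt+\int_0^E h(t)\,dt \tag{1a}$$

subject to $g\ge0$ and

$$G(t)-\mathbb E\,G(t-S)=\int_0^\infty g(t-s)\,\mathbb P(S>s)\,ds\le M\quad\text{for all }t, \tag{1b}$$

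$$Q(t)=\max_{0\le s\le t}\int_s^t(f-g)\,du,\qquad h(t)=\begin{cases}cf(t)/(2g(t)),&Q(t)=0,\\ c/2,&Q(t)>0,\end{cases} \tag{1c}$$

where $Q$ is the queue and $h$ is the waiting between buses, with $0/0=0$. For $S\equiv T$ this is Hurdle's problem as stated by Fan (2020), with the convention that a queue remaining at time $E$ is served and charged afterwards. The subscript $T$ will refer to this fixed-cycle case. We write $x^+=\max(x,0)$.

We first find the best boarding curve for a given fleet. For later use, $F$ need not be monotone here. Call a Borel function $B$ *feasible up to time $t$* if it is bounded on $(-\infty,t]$ and

$$B(u)\le F(u),\qquad B(u)\le M+\mathbb E\,B(u-S)\qquad\text{for all }u\le t. \tag{2}$$

Call it *feasible* if this holds for every $t$. The following construction is standard.

**Lemma 1.** Let $F$ be Lipschitz and vanish on $(-\infty,0]$. There is a Lipschitz function $B_S$, vanishing on $(-\infty,0]$, such that

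$$B_S(t)=\min\{F(t),\ M+\mathbb E\,B_S(t-S)\}. \tag{3}$$

Every $B$ feasible up to $t$ satisfies $B\le B_S$ on $(-\infty,t]$. If $F$ is nondecreasing, so is $B_S$. A uniform change of at most $\varepsilon$ in $F$ changes $B_S$ by at most $\varepsilon$. For the fixed cycle,

$$B_T(t)=\min_{k=0,1,\dots}\{F(t-kT)+kM\}. \tag{4}$$

**Proof.** Set $B^0=F$ and $B^{n+1}(t)=\min\{F(t),M+\mathbb E B^n(t-S)\}$. These functions decrease with $n$, vanish on $(-\infty,0]$, and share the Lipschitz constant of $F$. They therefore converge to a solution of (3). The other assertions hold for each $B^n$ by induction, with $k\le n$ in (4), and pass to the limit. ∎

The curve $B_S$ results from sending a full bus whenever a bus and its load are both present. This rule needs no knowledge of the distribution of $S$. Define the queue, the total queueing time, and the optimal *fleet-and-queueing cost* by

$$Q_S=F-B_S,\qquad W_S(M)=\int_0^\infty Q_S\,dt,\qquad C_S=\inf_{M>0}\{\gamma M+W_S(M)\}.$$

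The next proposition shows that, up to an explicit error, the other terms of (1a) do not depend on $S$ or $M$. Put

$$K=\lambda F(E)+\frac{cE}{2},\qquad \Delta=\int_0^E\Big[\big(\sqrt{c/2}-\sqrt{\lambda f(t)}\big)^+\Big]^2dt .$$

We always have $\Delta\le cE/2$. On a *busy line*, meaning $f\ge c/(2\lambda)$ throughout $[0,E]$, we have $\Delta=0$.

**Proposition 1.** Let $\mathcal J_S(M)$ be the infimum of (1a) for a given $M$. Then

$$K-\Delta\le \mathcal J_S(M)-\gamma M-W_S(M)\le K .$$

**Proof.** The schedule $G=B_S$ dispatches at most $F(E)$ seats, has queue $Q_S$, and has $h\le c/2$ almost everywhere. This gives the upper bound.

For any schedule of finite cost, $B=F-Q$ satisfies $0\le B'\le g$ and tends to $F(E)$. Thus $B$ is feasible and $\int Q\ge W_S(M)$. Also $\lambda\int g=\lambda F(E)+\lambda\int(g-B')$.

Where $Q>0$, we have $\lambda(g-B')+h\ge c/2$. Almost everywhere on $\{Q=0\}$ we have $B'=f\le g$, and

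$$\min_{g\ge f}\Big\{\lambda(g-f)+\frac{cf}{2g}\Big\}=\frac c2-\Big[\big(\sqrt{c/2}-\sqrt{\lambda f}\big)^+\Big]^2 .$$

Integration over $[0,E]$ gives the lower bound. ∎

## 3. Mathematical solutions

A function is *single-peaked* if it is nondecreasing up to some point and nondecreasing from that point on. Plateaus and jumps are allowed, and no symmetry is required.

**Proposition 2.** Let $f$ be single-peaked. For every $M>0$ and every cycle time $S\ge0$ with mean $T$,

$$\int_0^tQ_S(u)\,du\le\int_0^tQ_T(u)\,du\qquad\text{for all }t\ge0. \tag{5}$$

In particular, $W_S(M)\le W_T(M)$.

The proof has three steps. Section 3.1 bounds the queueing in any one cycle when demand settles at the capacity $M/T$. Section 3.2 uses this bound to compare the two systems, $M$ patrons at a time, when demand starts abruptly at or above capacity. Section 3.3 splits a general peak into pieces to which that comparison applies. Throughout these three sections, the unit of time is chosen so that $T=1$.

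### 3.1. Demand that settles at capacity

**Lemma 2.** Let $M=1$, let $F$ be as in Lemma 1, and suppose that $X(t)=F(t)-t$ is nondecreasing and bounded on $[0,\infty)$. Put $Y(t)=B_S(t)-t$. For every $p\ge0$ and every $t$,

$$N_p(t):=\int_{t-1}^t\big(X(p)-Y(u)\big)^+du\ \le\ a_p:=\int_{-\infty}^{\infty}\big(X(p)-X(u)\big)^+du. \tag{6}$$

**Proof.** Note that $X(u)=-u$ for $u\le0$. Since $\mathbb ES=1$, equation (3) reads

$$Y(u)=\min\{X(u),\ \mathbb E\,Y(u-S)\}. \tag{7}$$

The curve $u^+$ is feasible, so $Y(u)\ge(-u)^+$. Jensen's inequality and (7) then give

$$Y(u)\ge\min\{X(u),(1-u)^+\}. \tag{8}$$

Let $e(t)=\sup_{p\ge0}(N_p(t)-a_p)^+$. This function is bounded and continuous. We show that it is zero.

*Case $p\ge t-1$.* Put $q=(t-1)^+\le p$ and

$$\varphi(v)=(X(p)-v)^+-(X(q)-v)^+ .$$

The function $\varphi$ is nonnegative, nonincreasing, and constant on $(-\infty,X(q)]$. For $u\le t$ we have $\varphi((1-u)^+)=\varphi(X(u-1))$. Indeed, the two arguments coincide if $u\le1$, and both are at most $X(q)$ otherwise. By (8),

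$$\varphi(Y(u))\le\varphi(X(u))+\varphi(X(u-1))\qquad(u\le t).$$

Integrating over $[t-1,t]$ yields

$$N_p(t)-N_q(t)\le\int_{t-2}^t\varphi(X(u))\,du\le a_p-a_q .$$

If $t\le1$, then $q=0$ and $N_0=a_0=0$, so $e(t)=0$. If $t>1$, the supremum defining $e(t)$ may be restricted to $p\le t-1$.

*Case $p\le t-1$.* For $u\in[t-1,t]$ we have $X(u)\ge X(p)$. By (7) and Jensen's inequality,

$$(X(p)-Y(u))^+=\big(X(p)-\mathbb EY(u-S)\big)^+\le\mathbb E\big(X(p)-Y(u-S)\big)^+ .$$

Hence $N_p(t)\le\mathbb EN_p(t-S)\le a_p+\mathbb E\,e(t-S)$.

Together, the two cases give $e(t)\le\mathbb E\,e(t-S)$ for all $t$. Let $S_n$ be the sum of $n$ independent copies of $S$. Iteration gives $e(t)\le\mathbb E\,e(t-S_n)$. The right side tends to zero, because $S_n\to\infty$ almost surely and $e$ is bounded and vanishes on $(-\infty,1]$. ∎

### 3.2. Demand with an abrupt start

We now index patrons by their order of arrival. A continuous nondecreasing boarding curve $B$ gives patron $z>0$ the departure time $D(z)=\min\{t:B(t)\ge z\}$. The function $D$ is left-continuous, $B(D(z))=z$, and

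$$\int_{-\infty}^tB(u)\,du=\int(t-D(z))^+dz=\max_x\int_0^x(t-D(z))\,dz, \tag{9}$$

with the maximum attained at $x=B(t)$.

**Lemma 3.** Let $M=1$. Let $F$ be Lipschitz, zero on $(-\infty,0]$, strictly increasing on $[0,b]$, and constant afterwards. Suppose that $X(t)=F(t)-t$ is nonnegative and single-peaked on $[0,b]$. Then $\int_0^tB_S\ge\int_0^tB_T$ for all $t\ge0$.

**Proof.** Let $A:[0,F(b)]\to[0,b]$ be the inverse of $F$, so that patron $z$ arrives at time $A(z)$. The function

$$\xi(z)=z-A(z)=X(A(z))$$

is continuous, nonnegative and single-peaked, with $\xi(0)=0$. Fix a point $m$ up to which it is nondecreasing and from which it is nonincreasing.

The curve $\min\{t^+,F(b)\}$ is feasible in both systems, so the departure times $D_S$ and $D_T$ are finite. By (9), it suffices to prove that

$$\int_k^xD_S\,dz\le\int_k^xD_T\,dz \tag{10}$$

for every integer $k\ge0$ and every $x\in(k,k+1]$ with $x\le F(b)$. For $k=0$, feasibility of $\min\{F,1\}$ gives $D_S=D_T=A$. Let $k\ge1$.

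*Step 1: Choose a level.* Let $z_0$ be the smallest $z\in[0,x-k]$ satisfying both $z+k\ge m$ and $\xi(z+k)\le\xi(z)$. If there is none, let $z_0=x-k$. Put $y=\xi(z_0)$.

Every $z\in[0,z_0)$ satisfies $z<m$ and $\xi(z+k)\ge\xi(z)$. Thus $z_0\le m$ and $\xi(z_0+k)\ge y$. This follows by continuity if $z_0>0$, and from $\xi\ge0$ if $z_0=0$. Consequently:

- $\xi$ is nondecreasing on $[0,z_0]$;
- $\xi\ge y$ on $[z_0,z_0+k]$;
- if $z_0+k<x$, then $\xi(z_0+k)=y$ and $\xi$ is nonincreasing on $[z_0+k,x]$.

*Step 2: Bound the waiting under an auxiliary demand.* Put $p=A(z_0)$ and $F^\circ(t)=t+X(\min\{t,p\})$. The arrival times of this demand are

$$A^\circ(z)=z-\xi(\min\{z,z_0\})\ge z-y .$$

Let $B^\circ$ be its curve from Lemma 1 with cycle time $S$, and let $D^\circ$ be the departure times. They are finite because $B^\circ(t)\ge t^+$.

Lemma 2 applies to $F^\circ$. By the substitution $z=t+X(t)$, its constant $a_p$ equals

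$$a=\frac{y^2}{2}+\int_0^p(y-X(t))\,dt=\int_0^{z_0}(y-\xi(z))\,dz. \tag{11}$$

Dropping the positive part on the left of (6) gives, for all $t$,

$$\int_{t-1}^tB^\circ\,du\ge t-\tfrac12+y-a .$$

Now take $t=D^\circ(k+1)$. By (9),

$$\int_{t-1}^tB^\circ\,du\le\int_0^{k+1}(t-D^\circ)\,dz-\int_0^k(t-1-D^\circ)\,dz=t+k-\int_k^{k+1}D^\circ\,dz .$$

The last two inequalities imply $\int_k^{k+1}(D^\circ(z)-z+y)\,dz\le a$. The integrand is nonnegative, so

$$\int_k^xD^\circ\,dz\le\int_k^x(z-y)\,dz+a. \tag{12}$$

*Step 3: Return to the true demand.* On $[0,x]$ put $\delta=(A-A^\circ)^+$. By Step 1, $\delta=0$ on $[0,z_0+k]$ and $\delta=y-\xi$ afterwards. Thus $\delta$ is continuous and nondecreasing.

Let patron $z\in(0,x]$ depart at time $\hat D(z)=D^\circ(z)+\delta(z)\ge A(z)$, and let $\hat B\le F$ be the resulting boarding curve. To check the fleet constraint at time $t$, let $z=\hat B(t)>0$. For $z'<z$,

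$$t-\hat D(z')\ge\hat D(z)-\hat D(z')\ge D^\circ(z)-D^\circ(z').$$

The number of seats away at time $t$ is therefore

$$\int_0^z\mathbb P\big(S>t-\hat D(z')\big)\,dz'\le\int_0^z\mathbb P\big(S>D^\circ(z)-D^\circ(z')\big)\,dz'\le1,$$

where the last inequality is the fleet constraint of $B^\circ$ at time $D^\circ(z)$. So $\hat B$ is feasible, and $D_S\le\hat D$ by Lemma 1. With (12),

$$\int_k^xD_S\,dz\le\int_k^x(z-y+\delta(z))\,dz+a. \tag{13}$$

*Step 4: Compare with the fixed cycle.* For $k<z\le k+z_0$, equation (4) and $\delta(z)=0$ give

$$D_T(z)\ge A(z-k)+k=\big(z-y+\delta(z)\big)+\big(y-\xi(z-k)\big).$$

For $k+z_0<z\le x$ we have $D_T(z)\ge A(z)=z-y+\delta(z)$. By (11), $\int_k^xD_T$ is at least the right side of (13). This proves (10). ∎

### 3.3. General single-peaked demand

We use the classical representation of a convex function as a mixture of ramps. Each ramp defines a piece of the demand, which receives its own share of the fleet. The pieces are chosen so that dividing the fleet loses nothing when the cycle is fixed.

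**Proof of Proposition 2.** If $f\le M$ everywhere, $F$ is feasible and neither system has a queue. Otherwise, $\{f\ge M\}$ is an interval with endpoints $0\le t_0\le t_1$. The function $X(t)=F(t)-Mt$ is:

- convex and strictly decreasing on $(-\infty,t_0]$;
- nondecreasing on $[t_0,t_1]$;
- concave and strictly decreasing on $[t_1,\infty)$.

Its slope is $-M$ outside $[0,E]$.

*Step 1: Split the demand.* Put $y_0=X(t_0)$. For each $t$, let $\ell(t)$ be the unique point of $(-\infty,t_0]$ with

$$X(\ell(t))=\max\{X(t),y_0\}.$$

Let $\nu$ be the measure on $[0,t_0]$ with $\nu((s,\infty))=M-f(s)$ for almost every $s<t_0$. It has total mass $M$, and

$$\int\min\{s,\theta\}\,\nu(d\theta)=-X(s)\qquad(s\le t_0),$$

since both sides vanish at $s=0$ and have the same derivative. Define

$$F_\theta(t)=t-\min\{\ell(t),\theta\},\qquad R(t)=(y_0-X(t))^+ .$$

Then $R$ is nondecreasing, $F_\theta$ vanishes for $t\le\theta$, and

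$$F(t)=\int F_\theta(t)\,\nu(d\theta)-R(t). \tag{14}$$

For $\nu$-almost every $\theta$ we have $\nu([\theta,\infty))>0$. The slope of $X$ is then bounded away from zero on $(-\infty,\theta)$, so $F_\theta$ is Lipschitz.

Let $B_{\theta,S}$ and $Q_{\theta,S}$ be the boarding curve and queue for $F_\theta$ with a fleet of one, and similarly for the fixed cycle. They are continuous in $\theta$ by Lemma 1. The curve $\int B_{\theta,S}\,\nu(d\theta)-R$ is feasible for demand $F$ and fleet $M$. Hence

$$Q_S(t)\le\int Q_{\theta,S}(t)\,\nu(d\theta). \tag{15}$$

For the fixed cycle, (4) gives $Q_T(t)=X(t)-X(t-k)$, where $k$ minimizes $X(t-k)$ over the nonnegative integers. Since $F_\theta(t)-t$ is a nondecreasing function of $X(t)$, the same $k$ is a minimizer for every piece. Therefore

$$\int Q_{\theta,T}(t)\,\nu(d\theta)=\max\{X(t),y_0\}-\max\{X(t-k),y_0\}\le Q_T(t). \tag{16}$$

By (15), (16) and Tonelli's theorem, it remains to prove (5) for each piece.

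*Step 2: Describe one piece.* If $\theta\le\ell(t_1)$, then $F_\theta(t)=(t-\theta)^+$ and there is no queue. Otherwise, let $r$ be the first time after $t_1$ at which $\ell(r)=\theta$. The function

$$F_\theta(t)-(t-\theta)=(\theta-\ell(t))^+$$

is nondecreasing on $[\theta,t_1]$, nonincreasing afterwards, and zero from $r$ on. As $(t-\theta)^+$ is feasible, there is no queue after $r$.

On $[t_1,r]$, the function $\ell$ is a convex decreasing function of the concave function $X$, so it is convex. Thus $F_\theta(t)=t-\ell(t)$ is concave there. Let $b$ be its first maximizer in $[t_1,r]$. Then $F_\theta$ is strictly increasing on $[\theta,b]$ and nonincreasing on $[b,r]$.

The demand $\bar F(t)=F_\theta(\min\{t,b\})$ satisfies the hypotheses of Lemma 3, with the time origin moved to $\theta$. Denote its boarding curves by $\bar B_S$ and $\bar B_T$.

*Step 3: Compare the queues of the piece.* Up to time $r$ we have $F_\theta\le\bar F$, so $B_{\theta,T}\le\bar B_T$ there. Up to time $b$ we have $B_{\theta,S}=\bar B_S$.

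Fix $u\in[b,r]$. The curve $s\mapsto\min\{\bar B_S(s),F_\theta(u)\}$ lies below $F_\theta$ up to time $u$, and its increments are at most those of $\bar B_S$. It is therefore feasible for $F_\theta$ up to $u$. Lemma 1 gives

$$Q_{\theta,S}(u)\le\big(F_\theta(u)-\bar B_S(u)\big)^+ .$$

The difference $F_\theta-\bar B_S$ is nonnegative on $[\theta,b]$ and nonincreasing on $[b,r]$. Let $r'$ be the last point of $[b,r]$ at which it is nonnegative. For $t\ge\theta$ and $t'=\min\{t,r'\}$, Lemma 3 now yields

$$\int_\theta^tQ_{\theta,S}\le\int_\theta^{t'}(F_\theta-\bar B_S)\le\int_\theta^{t'}(F_\theta-\bar B_T)\le\int_\theta^{t'}Q_{\theta,T}\le\int_\theta^tQ_{\theta,T}.$$

Both queues vanish before $\theta$, so (5) holds for the piece. ∎

### 3.4. The optimal fleet size

**Corollary 1.** Let $f$ be single-peaked. Then

$$\inf_{M>0}\ \sup_{S:\ 0<\mathbb ES\le T}\{\gamma M+W_S(M)\}=C_T,$$

and the minimizing fleet sizes are exactly those that attain $C_T$. For the full objective, $\mathcal J_S(M)\le\mathcal J_T(M)+\Delta$ for all such $S$ and all $M$.

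**Proof.** Adding $T-\mathbb ES$ to $S$ can only tighten the fleet constraint on a nondecreasing curve. Proposition 2 thus gives $W_S(M)\le W_T(M)$ whenever $\mathbb ES\le T$, with equality for $S\equiv T$. The last claim follows from Proposition 1. ∎

On a busy line with a single peak, the optimal value of Hurdle's problem is therefore the best cost that can be guaranteed from the mean cycle time. His optimal fleet achieves this guarantee without any spare seats.

### 3.5. Numerical examples

Take $T=60$ mins and $M=600$ seats, and let 20 patrons/min arrive during $[0,60]$. Table 2 follows directly from (3). The total queueing time falls in all three random cases, although the queue ends later in two of them.

**Table 2. Queueing under one rectangular peak.**

| Cycle time (mins) | Queueing period | Dispatching rate in that period (seats/min) | $W_S$ (patron-mins) |
|---|---|---|---|
| 60 | $[30,90]$ | 0 until 60, then 20 | 18,000 |
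| 45 or 75, equally likely | $[30,100]$ | 0 until 45, 10 until 90, then 15 | 17,625 |
| 30 or 90, equally likely | $[30,102]$ | 10 until 60, 5 until 90, then 12.5 | 12,150 |
| Exponential | $[41.6,78.4]$ | 10 | about 3,390 |

Two further examples use the same fleet and the cycle of 45 or 75 mins.

First, let all 1,200 patrons arrive uniformly during $[0,10]$. Every seat then makes exactly two trips, and $W_S=W_T=33{,}000$. So equality can hold in Proposition 2 for a cycle time of positive variance.

Second, let 60 patrons/min arrive during $[0,10]$ and again during $[60,70]$. With the fixed cycle nobody queues. With the random cycle, 300 patrons queue for 12.5 mins on average, so $W_S=3{,}750$. The single-peak assumption therefore cannot be dropped.

## 4. Two extensions

We now bound the ratio $C_S/C_T$. With $S_n$ as in Section 3.1 and $S_0=0$, define the renewal function

$$U(\tau)=\sum_{n\ge0}\mathbb P(S_n<\tau),\qquad\tau>0 .$$

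It is finite, left-continuous and at least one. It counts the expected departures in $[0,\tau)$ of a seat that leaves at time 0 and never rests. Let $L_S(t)=F(t)-\mathbb EF(t-S)$ be the load when nobody queues (Eick et al., 1993).

**Lemma 4.** The following hold for any demand.

(a) $W_\tau(MU(\tau))\le W_S(M)$, where $W_\tau$ refers to the fixed cycle $\tau$.

(b) $C_S\le\gamma\sup L_S$. If $L_S\ge\Lambda$ on a set of measure at least $\gamma$, then $C_S\ge\gamma\Lambda$. In particular, $C_S/\gamma\to\sup L_S$ as $\gamma\to0$.

**Proof.** (a) Let $N$ be the first $n$ with $S_n\ge\tau$, so that $\mathbb EN=U(\tau)$. Applying (2) at time $t-S_j$ on the event $\{N>j\}$, for $j=0,\dots,n-1$, gives

$$B_S(t)\le M\sum_{j<n}\mathbb P(N>j)+\mathbb E\,B_S(t-S_{\min\{N,n\}}).$$

Since $B_S$ is bounded and nondecreasing, letting $n\to\infty$ gives $B_S(t)\le MU(\tau)+B_S(t-\tau)$. So $B_S$ is feasible for the fixed cycle $\tau$ with fleet $MU(\tau)$.

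(b) A fleet of $\sup L_S$ seats makes $F$ feasible. For any fleet, (3) gives $Q_S\ge L_S-M$. Hence $\gamma M+W_S(M)\ge\gamma M+\gamma(\Lambda-M)^+\ge\gamma\Lambda$. The limit follows because $L_S$ is continuous. ∎

### 4.1. The largest saving under single-peaked demand

**Proposition 3.** Let $f$ be single-peaked and $\mathbb ES=T$. Then

$$\sup_{0<\tau\le T}\frac{\tau}{T\,U(\tau)}\ \le\ \frac{C_S}{C_T}\ \le\ 1. \tag{17}$$

The upper bound is sharp for every $S$. Moreover:

(a) If $S\ge\tau>0$ almost surely, the ratio is at least $\tau/T$.

(b) If $\mathbb E[S-s\mid S>s]\le T$ for all $s\ge0$ with $\mathbb P(S>s)>0$, the ratio is at least $1/2$.

Each of these two constants is the infimum of the ratio over the stated distributions, single-peaked demands and $\gamma>0$.

**Proof.** The upper bound follows from Proposition 2. For the lower bound, let $S'$ equal $T$ with probability $\tau/T$ and zero otherwise. Its mean is $\tau$. With fleet $M'$, its fleet constraint is that of the fixed cycle $T$ with fleet $M'T/\tau$. Proposition 2, applied to $S'$, gives

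$$W_T(M'T/\tau)\le W_\tau(M').$$

Take $M'=MU(\tau)$ and put $\kappa=TU(\tau)/\tau\ge1$. By Lemma 4(a), $W_T(\kappa M)\le W_S(M)$. Hence $C_T\le\kappa\,[\gamma M+W_S(M)]$ for every $M$, which proves (17).

In case (a), $U(\tau)=1$. In case (b), the mean overshoot of $S_n$ when it first reaches $T$ is at most $T$. Wald's identity then gives the familiar bound $TU(T)\le2T$ (see Barlow and Proschan, 1975).

Sharpness follows from Lemma 4(b) and three examples.

- *Upper bound.* Let $f=1/T$ on $[0,E]$ with $E\ge T+\gamma$, so that $C_T=\gamma$. On $[0,E]$ we have $L_S(t)=\mathbb E\min\{S,t\}/T$. Thus $C_S\ge\gamma\,\mathbb E\min\{S,E-\gamma\}/T$, which tends to $\gamma$ as $E\to\infty$.

- *Case (a).* Keep this demand with $E$ fixed. Let $S=\tau+(T-\tau)/\varepsilon$ with probability $\varepsilon$, and $S=\tau$ otherwise. Then $\sup L_S\le\mathbb E\min\{S,E\}/T\to\tau/T$ as $\varepsilon\to0$.

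- *Case (b).* Let $S$ be exponential. Let $f=1/\varepsilon$ on $[0,\varepsilon]$ and $f=1/T$ on $(\varepsilon,T]$. From $L_S'=f-L_S/T$ we get $L_S\le1$, while $\sup L_T=2-\varepsilon/T$. Let $\gamma\to0$ and then $\varepsilon\to0$. ∎

As an illustration, the baseline case of Fan (2020) has a truncated normal peak, $T=60$ mins and $\gamma=30$ mins/seat. The reported optimum is 640 seats with 1,177.8 mins of queueing, so $C_T$ is about 20,400 mins. Suppose that the cycle time keeps this mean and is never below 50 mins. Whatever its distribution, $C_S$ then lies between about 17,000 and 20,400 mins.

### 4.2. Demand with several peaks

**Proposition 4.** For every demand and every $S\ge0$ with mean $T$,

$$\frac1{U(T)}\ \le\ \frac{C_S}{C_T}\ \le\ \mathbb E\Big\lceil\frac ST\Big\rceil\ <\ 2. \tag{18}$$

For each $S$, the bounds $1/U(T)$ and $\mathbb E\lceil S/T\rceil$ are the infimum and supremum of the ratio over demands and $\gamma>0$. If $S$ may also vary, demands with two peaks bring the ratio arbitrarily close to 2.

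**Proof.** The lower bound follows from Lemma 4(a) with $\tau=T$, since $U(T)\ge1$. For the upper bound, note that

$$B_T(t)-B_T(t-s)\le M\lceil s/T\rceil\qquad(s\ge0).$$

Thus $B_T$ is feasible for cycle time $S$ with fleet $M\,\mathbb E\lceil S/T\rceil$, and $1\le\mathbb E\lceil S/T\rceil<2$.

For sharpness, Lemma 4(b) lets us send $\gamma$ to zero and compare peak loads. Fix $0<\varepsilon<T$.

For the lower bound, restrict the measure $\sum_{n\ge0}\mathbb P(S_n\in\cdot)$ to $[0,T-\varepsilon)$. Let $f$ be its convolution with the uniform density on $[0,\varepsilon]$. The unrestricted measure produces the load

$$\sum_{n\ge0}\mathbb P(S_n\le t<S_{n+1})=1\qquad(t\ge0).$$

Restriction and averaging cannot raise the peak load, so $L_S\le1$. All $U(T-\varepsilon)$ patrons arrive within $[0,T]$. Hence $\sup L_T=U(T-\varepsilon)$, which tends to $U(T)$ as $\varepsilon\to0$.

For the upper bound, let $f=1/\varepsilon$ on each interval $[kT,kT+\varepsilon]$, $k=0,\dots,n-1$, and zero elsewhere. Then $\sup L_T=1$, whereas

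$$L_S\big((n-1)T+\varepsilon\big)\ge\sum_{k=0}^{n-1}\mathbb P(S>kT+\varepsilon).$$

As $\varepsilon\to0$ and $n\to\infty$, the sum tends to $\sum_{k\ge0}\mathbb P(S>kT)=\mathbb E\lceil S/T\rceil$.

Finally, take $n=2$. Let $S$ take the values $T/2$ and $T+2\varepsilon$, with probabilities that give mean $T$. The probability of the larger value tends to one as $\varepsilon\to0$, so the sum tends to 2. ∎

Two-peak demand also shows that Proposition 2 does not carry over to the lines with multiple origins and destinations studied by Fan (2020). In the last example of Section 3.5, let the first group of patrons travel from stop 1 to stop 2 and the second from stop 2 to stop 3, with times measured at dispatch. Each origin-destination flow is then single-peaked. Avoiding queues still requires a dispatching rate at least as large as the two-peak profile. A fleet of 600 seats can provide this with the fixed cycle, while the random cycle needs 900.

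## 5. Conclusions

In the continuum model of a shuttle line with single-peaked demand, a fixed cycle time gives the largest queueing time among all distributions with the same mean. The problem of Hurdle (1973) and Fan (2020) therefore also identifies the best worst-case fleet. This is exact for the fleet-and-queueing cost and for busy lines, and holds within the additive term $\Delta$ otherwise. Proposition 3 limits what randomness can save under a single peak, and Proposition 4 gives the sharp limits under arbitrary demand.

The model has limitations. It describes large fleets and keeps Hurdle's term for waiting between buses, so it omits the cost of irregular headways studied by Osuna and Newell (1972). Cycle times are independent and have the same distribution throughout the day, which excludes incidents that delay all buses together. Cycle times that depend on the time of day or on the load remain open, as does the exact lower bound in (17) for each individual distribution.
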